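# Universal dynamics of the Mann-type splitting method in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the Mann-type splitting method for the sum of an inverse-strongly-monotone and a maximal monotone vector field can reproduce essentially arbitrary smooth dynamics. Take any non-flat Hadamard manifold with curvature bounded below, and any two distinct step sizes. For a suitable periodic sequence of these steps, an iterate of the method can be made conjugate, on an open set, to any diffeomorphism of a ball that is isotopic to the identity with compact support. The vector fields are smooth and globally defined, and their sum is strongly monotone. The same happens with any constant step on every non-flat Hadamard surface of bounded curvature that contains a flat disc. It also happens with any constant step for variational inequalities in the cone of positive definite matrices of even order, with the vector field defined on the constraint set only.

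**MSC:** 47H05; 47J25; 37C05; 49J40; 53C20

**Keywords:** Hadamard manifolds; Inclusion problems; Inverse-strongly-monotone vector field; Forward–backward splitting; Universal dynamics

## 1 Introduction

Consider an $\alpha$-inverse-strongly-monotone operator $A$ and a maximal monotone operator $B$ on a Euclidean space. Many problems of optimization ask for a point $p^*$ with

$$0\in (A+B)(p^*). \tag{1}$$

The forward–backward method, which goes back to Lions and Mercier [1], finds such a point whenever one exists. Its analysis rests on the nonexpansiveness of $I-\lambda A$ for $0<\lambda\le 2\alpha$; see [2].

In 2009 and 2011, Li et al. [3, 4] developed the theory of maximal monotone vector fields and their resolvents $J^B_\lambda$ on Hadamard manifolds. In 2021, Chaipunya, Khammahawong and Kumam [5] defined inverse-strongly-monotone vector fields and proposed the Mann-type splitting method

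$$q_n=J^B_{\lambda_n}\big(\exp_{p_n}(-\lambda_nA(p_n))\big),\qquad p_{n+1}=\exp_{p_n}\big((1-\gamma_n)\exp_{p_n}^{-1}q_n\big), \tag{2}$$

where

$$0<\inf\gamma_n\le\sup\gamma_n<1,\qquad 0<\inf\lambda_n\le\sup\lambda_n\le2\alpha. \tag{3}$$

Theorem 2 of [5] asserts that (2) converges on every Hadamard manifold when (1) is solvable. Theorem 4 of [5] asserts the same for variational inequalities. The proofs use the nonexpansiveness of the forward step, which is derived from [5, Remark 2]. The inequality in that remark is linear in a free tangent vector, so it amounts to the Euclidean identity $\exp_p^{-1}q=\exp_p^{-1}r+\mathrm P_{p,r}\exp_r^{-1}q$. Kristály et al. [6] discuss related assumptions that force flatness.

Recently, Foglia and Colao [7] showed that a forward step on the hyperbolic plane need not be nonexpansive. Ghirardelli et al. [8] and Murari et al. [9] obtained nonexpansiveness under extra hypotheses. This does not decide whether (2) converges. Indeed, for minimization problems there are convergence results that do not need a nonexpansive forward step [10–12]. We are not aware of a published example in which (2) diverges under (3).

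The purpose of this paper is to determine how badly (2) can behave. We show that it can *simulate* every diffeomorphism of a ball that is isotopic to the identity with compact support. This means that an iterate of the method is conjugate to that diffeomorphism on an open set of initial points. We prove this, for smooth strongly monotone problems, in three settings:

* on every non-flat Hadamard manifold with curvature bounded below, with periodic steps taking any two distinct prescribed values (Theorem 1);
* with any constant step, on non-flat Hadamard surfaces of bounded curvature that contain a flat disc, and on their powers (Theorem 2);
* with any constant step, for variational inequalities over the diagonal matrices in $\mathbb S^{2l}_{++}$, the manifold of [5, Example 3], with the field defined on the constraint set (Theorem 3).

In particular, Theorems 2 and 4 of [5] are false as stated, and neither smaller steps nor strong monotonicity repairs them.

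The mechanism is that curvature makes (2) act as a variable metric method, without the control on the variation of the metric assumed in [13]. We borrow three ideas. Switching between stable linear systems can destroy stability [14]. Commutators generate new directions of motion, as in geometric control [15]. Finally, a periodic point with trivial derivative can be perturbed into arbitrary dynamics, an argument of Bonatti and Díaz [16] that builds on Franks [17]. Our main task is to produce such a periodic point while keeping both fields monotone.

Section 2 collects the geometric tools. Section 3 defines simulation and reduces it to the existence of a neutral cycle. Section 4 proves the results on (2), and Sect. 5 treats convex minimization and variational inequalities. Section 6 evaluates the basic quantities on the hyperbolic plane.

## 2 Preliminaries

Throughout, $M$ is a Hadamard manifold of dimension $m\ge2$, with distance $d$ and curvature tensor $R$. Parallel transport from $q$ to $p$ along the geodesic is denoted by $\mathrm P_{p,q}$. Smooth means $C^\infty$, and $\operatorname{sym}L=(L+L^T)/2$. See [18] for the Riemannian background.

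**Definition 1** ([5]) Let $\Gamma\subseteq M$ be closed and geodesic convex, let $A(p)\in T_pM$ for $p\in\Gamma$, and put $\Delta=\mathrm P_{p,q}A(q)-A(p)$. The field $A$ is

(i) *$\beta$-strongly monotone* if $\langle\Delta,\exp_p^{-1}q\rangle\ge\beta d^2(p,q)$, and *monotone* if this holds with $\beta=0$;

(ii) *$K$-Lipschitz* if $\|\Delta\|\le Kd(p,q)$;

(iii) *$\alpha$-inverse-strongly-monotone* if $\langle\Delta,\exp_p^{-1}q\rangle\ge\alpha\|\Delta\|^2$.

Each inequality is required for all $p,q\in\Gamma$.

*Remark 1* Conditions (i) and (ii) give (iii) with $\alpha=\beta/K^2$. For smooth $A$, the vector $\Delta$ is the integral of $\nabla_{\chi'}A$ in a parallel frame along the geodesic $\chi$ from $p$ to $q$. Hence $\operatorname{sym}\nabla A\ge\beta I$ implies (i), and $\|\nabla A\|\le K$ implies (ii). If $A=\operatorname{grad}\varphi$ and $0\le\operatorname{Hess}\varphi\le\alpha^{-1}I$, then $\langle\nabla_vA,v\rangle\ge\alpha\|\nabla_vA\|^2$, and Jensen's inequality gives (iii).

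**Proposition 1** ([3, 4]) *A continuous monotone vector field $B$ defined on all of $M$ is maximal monotone. For $\lambda>0$ and $w\in M$, there is exactly one point $q=J^B_\lambda(w)$ with $\exp_q\lambda B(q)=w$, and $J^B_\lambda$ is nonexpansive. If $B$ is strongly monotone, it has exactly one zero.*

If $B$ is smooth, then so is $J_\lambda^B$. This follows from the implicit function theorem, since $q\mapsto\lambda B(q)-\exp_q^{-1}w$ is $1$-strongly monotone.

If the curvature is at least $-\kappa^2$, the Hessian comparison theorem shows that $\varphi_o=(1+d^2(\cdot,o))^{1/2}$ satisfies

$$\varphi_o^{-3}I\le\operatorname{Hess}\varphi_o\le(1+\kappa)I. \tag{4}$$

Fix $x\in M$ and a unit vector $u\in T_xM$. We write points in normal coordinates at $x$, and tangent vectors in a radially parallel orthonormal frame. Along $\chi(s)=\exp_xsu$, put $\mathcal R(s)=-R(\cdot,\chi')\chi'\ge0$. Let $C$ and $S$ be the matrix solutions of $Y''=\mathcal RY$ with $C(0)=S'(0)=I$ and $C'(0)=S(0)=0$.

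**Lemma 1** (i) *The matrix $C^TC$ is nondecreasing on $[0,\infty)$, and*

$$Q(\ell):=C(\ell)^{-1}S(\ell)=\int_0^\ell (C^TC)^{-1}\,ds,\qquad Q(\ell)u=\ell u. \tag{5}$$

(ii) *Let $a,\lambda>0$. If $(p,q,v)$ is near $(0,0,-au)$ and $\exp_q\lambda b=\exp_p(-\lambda v)$, then*

$$q-p=-a^{-1}Q(a\lambda)(v+b)+O\big(|p|^2+|q|^2+|v+au|^2\big). \tag{6}$$

*Proof* For each vector $y$, the function $|Cy|^2$ has derivative zero at $0$ and second derivative $2|C'y|^2+2\langle\mathcal RCy,Cy\rangle\ge0$. Thus $C^TC\ge I$ is nondecreasing. The Wronskian identities $C^TC'=C'^TC$ and $C^TS'-C'^TS=I$ give $(C^{-1}S)'=(C^TC)^{-1}$. Also $Cu=u$ and $S(\ell)u=\ell u$. This proves (i).

For (ii), note that $b$ is a smooth function of $(p,q,v)$, equal to $au$ at the base point. Differentiating the relation there gives $C\dot q+a^{-1}S\dot b=C\dot p-a^{-1}S\dot v$, with $C$ and $S$ evaluated at $a\lambda$. Taylor's formula yields (6). □

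The next lemma uses the standard logarithmic cutoff. It lets us prescribe derivatives along a finite orbit without moving the orbit.

**Lemma 2** *Let $x\in M$, and let $L$ be an endomorphism of $T_xM$.*

(i) *Let $B$ be smooth with $\operatorname{sym}\nabla B>0$, and let $\operatorname{sym}L>0$. One can change $B$ in an arbitrarily small neighborhood of $x$ so that $\nabla B(x)=L$, keeping smoothness, the value $B(x)$ and the inequality $\operatorname{sym}\nabla B>0$.*

(ii) *Let $\varphi$ be smooth with $0<\operatorname{Hess}\varphi<\alpha^{-1}I$, and let $L$ be symmetric with $0<L<\alpha^{-1}I$. One can change $\varphi$ in an arbitrarily small neighborhood of $x$ so that $\operatorname{Hess}\varphi(x)=L$, keeping smoothness, $\operatorname{grad}\varphi(x)$ and these strict bounds.*

*Proof* Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $r=d(\cdot,x)$ and $\eta_\varepsilon=\eta(\varepsilon\ln r)$. As $\varepsilon\to0$, the support of $\eta_\varepsilon$ shrinks to $x$, and

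$$r\|\operatorname{grad}\eta_\varepsilon\|+r^2\|\operatorname{Hess}\eta_\varepsilon\|=O(\varepsilon).$$

Choose a smooth field $B'$ near $x$ with $B'(x)=B(x)$ and $\nabla B'(x)=L$. Since $B'-B=O(r)$, the derivative of $B+\eta_\varepsilon(B'-B)$ on that support is $(1-\eta_\varepsilon)\nabla B(x)+\eta_\varepsilon L+o(1)$. This proves (i). For (ii), argue in the same way with $\varphi+\eta_\varepsilon(\varphi'-\varphi)$, where $\varphi'-\varphi=O(r^2)$ and $\operatorname{Hess}\varphi'(x)=L$. □

## 3 Problem formulations

Fix $\alpha>0$ and $\gamma\in(0,1)$, put $\theta=1-\gamma$, and take $\gamma_n=\gamma$ in (2).

A smooth function $\varphi$ and a smooth vector field $B$ on $M$ form an *admissible pair* if $0\le\operatorname{Hess}\varphi\le\alpha^{-1}I$ and $\operatorname{sym}\nabla B\ge\beta I$ for some $\beta>0$. Then $A=\operatorname{grad}\varphi$ and $B$ satisfy the hypotheses of [5, Theorem 2] with $\Gamma=M$, and (1) has exactly one solution. We write

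$$W_\lambda(p)=\exp_p(-\lambda A(p)),\qquad T_\lambda=J^B_\lambda\circ W_\lambda,\qquad G_\lambda(p)=\exp_p\big(\theta\exp_p^{-1}T_\lambda(p)\big).$$

Thus $p_{n+1}=G_{\lambda_n}(p_n)$, and the solution is fixed by every $G_\lambda$.

Let $\mathbb B$ be the open unit ball of $\mathbb R^m$. Let $\mathcal D_m$ be the group of diffeomorphisms joined to the identity by a smooth isotopy with compact support in $\mathbb B$.

**Definition 2** The method with periodic steps *simulates* $\Phi\in\mathcal D_m$ if there are a smooth embedding $\iota:\overline{\mathbb B}\to M$ and a multiple $N'$ of the period such that

(i) $p_0=\iota(z)$ implies $p_{kN'}=\iota(\Phi^k(z))$ for all $z\in\overline{\mathbb B}$ and $k\ge0$;

(ii) all these trajectories stay in one compact set that contains no solution.

**Definition 3** Let the steps have period $N$. A *cycle* is a trajectory with $p_N=p_0$ and $p_{j+1}\ne p_j$ for all $j$. Its *monodromy* is the derivative of $G_{\lambda_{N-1}}\circ\dots\circ G_{\lambda_0}$ at $p_0$. The cycle is *neutral* if its monodromy is a limit of matrices of finite order.

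We need the following form of the argument in [16, 17].

**Lemma 3** *Let $F$ be a smooth $\mathbb R^m$-valued map near $0\in\mathbb R^m$ such that $F(0)=0$ and $DF(0)$ is a limit of matrices of finite order. Let $\Phi\in\mathcal D_m$ and $\varepsilon>0$. Then there are a diffeomorphism $\sigma$ supported in $\varepsilon\mathbb B$ with $\|D\sigma-I\|<\varepsilon$, an affine embedding $\iota$ of $\overline{\mathbb B}$, and an integer $k\ge1$ such that*

$$(F\circ\sigma)^k\circ\iota=\iota\circ\Phi .$$

*Moreover, $\iota(\overline{\mathbb B})$ and all its forward images under $F\circ\sigma$ lie in $\varepsilon\mathbb B$.*

*Proof* The matrix $DF(0)$ has determinant $\pm1$. Choose a matrix $E$ of finite order $k_1$ close to it, and put $g=F^{-1}\circ E$ near $0$. Let $\eta$ be a radial cutoff supported in $\mathbb B$ and equal to $1$ on $\frac12\mathbb B$. The map $\sigma_1(z)=z+\eta(z/r)(g(z)-z)$ satisfies

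$$\|D\sigma_1-I\|=O(\|Dg(0)-I\|+r).$$

So it is a diffeomorphism, as $C^1$-close to the identity as we wish, and $F\circ\sigma_1=E$ near $0$.

Choose a small ball $U$ so that the sets $E^jU$, $0\le j<k_1$, are disjoint and lie in $\varepsilon\mathbb B$ and in the region where $F\circ\sigma_1=E$. For every diffeomorphism $\sigma_2$ supported in $U$, we have $(F\circ\sigma_1\circ\sigma_2)^{k_1}=\sigma_2$ on $U$. It remains to construct $\sigma_2$. After a translation and a dilation, which preserve derivatives, we may take $U=\mathbb B$.

Let $k_2$ be large, and let $O$ be the rotation by $2\pi/k_2$ in the first two coordinates. Put $\iota(z)=e_1/4+r'z$, with $r'$ so small that the balls $O^j\iota(\overline{\mathbb B})$, $0\le j<k_2$, are disjoint and lie in $\frac12\mathbb B$. Let $(\Phi_t)$ be an isotopy from the identity to $\Phi$, supported in $\mathbb B$. Define $\sigma_3$ on the $j$th ball by

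$$\sigma_3=(O^j\iota)\circ\Phi_{(j+1)/k_2}\circ\Phi_{j/k_2}^{-1}\circ(O^j\iota)^{-1},$$

and as the identity elsewhere. Let $\sigma_4$ rotate $z$ by the angle $2\pi\eta(z)/k_2$. Then $\sigma_2=\sigma_4\circ\sigma_3$ satisfies $\|D\sigma_2-I\|=O(1/k_2)$ and $\sigma_2^{k_2}\circ\iota=\iota\circ\Phi$. Take $\sigma=\sigma_1\circ\sigma_2$ and $k=k_1k_2$. □

**Proposition 2** *Suppose that an admissible pair $(\varphi,B)$ has a neutral cycle such that $q_0\notin\{q_1,\dots,q_{N-1}\}$ and $DT_{\lambda_0}(p_0)$ is invertible. Then, for every $\Phi\in\mathcal D_m$, there is an admissible pair $(\varphi,\widetilde B)$ for which the method, with the same steps, simulates $\Phi$.*

*Proof* Apply Lemma 3 to the period map in a chart centered at $p_0$, and put

$$\widetilde T(p)=\exp_p\big(\theta^{-1}\exp_p^{-1}G_{\lambda_0}(\sigma(p))\big).$$

This map agrees with $T_{\lambda_0}$ off the support of $\sigma$, and tends to $T_{\lambda_0}$ in $C^1$ as $\varepsilon\to0$. For small $\varepsilon$, both maps are therefore diffeomorphisms from a fixed neighborhood of $p_0$ onto the same neighborhood of $q_0$. On the latter, define

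$$\widetilde B(q)=\lambda_0^{-1}\exp_q^{-1}W_{\lambda_0}\big(\widetilde T^{-1}(q)\big),$$

and put $\widetilde B=B$ elsewhere. Then $\widetilde B-B$ is smooth and tends to zero in $C^1$, and its support shrinks to $q_0$. Hence $(\varphi,\widetilde B)$ is admissible for small $\varepsilon$.

By uniqueness of the resolvent, step $0$ of the new method is $G_{\lambda_0}\circ\sigma$ near $p_0$. For $0<j<N$, step $j$ is unchanged on a fixed neighborhood of $p_j$, because $q_j\ne q_0$. Lemma 3 now gives Definition 2(i). The trajectories stay in small closed neighborhoods of the points $p_j$. Since $p_{j+1}\neq p_j$, step $j$ has no fixed point in the $j$th neighborhood, which gives (ii). □

Two more lemmas will supply neutral cycles. The first is for variable steps.

**Lemma 4** *Let $Q_1,Q_2$ be symmetric positive definite $m\times m$ matrices that are not proportional, and put*

$$\mathcal K_i(L)=(1-\theta)I+\theta(I+Q_iL)^{-1}.$$

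*Let $\operatorname{tr}Z>0$. There are a word $(i_1,\dots,i_k)$ in $\{1,2\}$ and a constant $c_0>0$ with the following property. For all small $\delta>0$, there are matrices $L_r=O(\delta^{1/2})$ with $\operatorname{sym}L_r\ge c_0\delta I$ and*

$$\mathcal K_{i_k}(L_k)\cdots\mathcal K_{i_1}(L_1)=I-\delta Z+O(\delta^{3/2}). \tag{7}$$

*Proof* Let $\mathfrak k_i=\{Q_iY:Y^T=-Y\}$. We claim that the span $\mathfrak v$ of $\mathfrak k_1$, $\mathfrak k_2$ and $[\mathfrak k_1,\mathfrak k_2]$ contains all traceless matrices. After conjugation by $Q_1^{1/2}$ and by an orthogonal matrix, we may assume that $Q_1=I$ and $Q_2=\operatorname{diag}(\nu_1,\dots,\nu_m)$, with the $\nu_i$ not all equal.

Let $E_{ij}$ be the matrix units. If $\nu_i\ne\nu_j$, then $E_{ij}+E_{ji}\in\mathfrak k_1+\mathfrak k_2$. Hence $\mathfrak v$ contains

$$[E_{ij}-E_{ji},E_{ij}+E_{ji}]=2(E_{ii}-E_{jj}),\qquad [E_{lj}-E_{jl},E_{ij}+E_{ji}]=E_{il}+E_{li}\quad(l\ne i,j).$$

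Whenever $\nu_i=\nu_l$, there is a $j$ with $\nu_j\ne\nu_i$. So all traceless symmetric matrices lie in $\mathfrak v$. The skew matrices form $\mathfrak k_1$, and the claim follows.

Write $Z=bI-Z_0$ with $b>0$ and $\operatorname{tr}Z_0=0$. We use $e^{\delta Y}=I+\delta Y+O(\delta^2)$ and

$$e^{\sqrt\delta Y}e^{\sqrt\delta Y'}e^{-\sqrt\delta Y}e^{-\sqrt\delta Y'}=I+\delta[Y,Y']+O(\delta^{3/2}).$$

By the claim, some product of a fixed number $k_1$ of factors $e^{Y_r}$ equals $I+\delta Z_0+O(\delta^{3/2})$. Here $Y_r=O(\delta^{1/2})$, and $Y_r$ lies in a space $\mathfrak k_i$ that does not depend on $\delta$.

Replace each factor by $k_2$ copies of $e^{(Y_r-b\delta I/k_1)/k_2}$. This multiplies the product by $e^{-b\delta}$, giving the right side of (7). Since $\mathcal K_i(L)=I-\theta Q_iL+O(\|L\|^2)$, each copy equals $\mathcal K_i(L)$ with

$$L=-\frac{Q_i^{-1}Y_r}{\theta k_2}+\frac{b\delta}{\theta k_1k_2}Q_i^{-1}+O\Big(\frac{\delta}{k_2^2}\Big),$$

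uniformly in $k_2$. The first term is skew. For a large fixed $k_2$, the second term dominates the error. □

The second lemma is for constant steps.

**Lemma 5** *Let $c$ be a smooth function near $0\in\mathbb R^2$ with values in $[\frac12,1]$ and $\partial_1\partial_2\ln c(0)\ne0$. For every small $\rho>0$, there are $\mu>0$ and a smooth map $f:\mathbb R^2\to\mathbb R^2$ such that*

(i) *$Df$ is bounded and $\operatorname{sym}Df\ge\mu I$;*

(ii) *the field $X=-(cf_1,f_2)$ has a nonconstant periodic orbit in $\{|z|<\rho\}$, along which the derivative of the flow over one period is a limit of matrices of finite order.*

*Proof* After a reflection, we may assume that $\partial_1\partial_2\ln c<0$ on $\{|z|\le\rho\}$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $[0,\rho/2]$ and to $1$ on $[\rho,\infty)$. For $0\le\mu\le1$, put

$$g=\mu+\psi(|z|),\qquad f(z)=(gz_1+z_2,\;gz_2-z_1).$$

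Then (i) holds, and

$$\langle X,z\rangle=(1-c)z_1z_2-g(cz_1^2+z_2^2),\qquad z_1X_2-z_2X_1=z_1^2+cz_2^2-g(1-c)z_1z_2 .$$

The second expression is uniformly positive definite, and the first is negative definite when $g\ge\frac12$. So there is a smooth return map $\Pi_\mu:(0,\rho]\to(0,\rho)$ on the positive $z_1$-axis, and $\Pi_\mu(r)<r$ for all $r$ when $\mu\ge\frac12$.

For $\mu=0$, consider

$$E(z)=\int_0^{z_1}\frac{s\,ds}{c(s,0)}+\int_0^{z_2}\frac{s\,c(0,s)}{c(0,0)}\,ds .$$

Near the origin, its derivative along $X$ is

$$z_1z_2\Big(\frac{c(0,z_2)}{c(0,0)}-\frac{c(z_1,z_2)}{c(z_1,0)}\Big).$$

This is positive for $z_1z_2\ne0$, because $\partial_1\partial_2\ln c<0$. Thus $\Pi_0(r)>r$ for small $r$.

On the other hand, $z_1^2/c(0)+z_2^2$ has derivative $-2g|z|^2+O(|z|^3)$. So $\Pi_\mu(r)<r$ for small $r$, uniformly for $\mu$ bounded away from zero.

Now let $\mu$ be the supremum of the parameters for which $\Pi_\mu(r)\ge r$ for some $r$. Then $0<\mu\le\frac12$, and by compactness the inequality holds at some $r_*\in(0,\rho)$ for this $\mu$. A strict inequality at any point would persist for larger parameters. Hence $\Pi_\mu(r)\le r$ everywhere, so $\Pi_\mu(r_*)=r_*$ and $\Pi_\mu'(r_*)=1$.

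Both multipliers of this periodic orbit equal $1$. The derivative over a period is therefore $I$, or is conjugate to the limit as $k\to\infty$ of

$$\begin{pmatrix}\cos(2\pi/k)&1\\-\sin^2(2\pi/k)&\cos(2\pi/k)\end{pmatrix}.$$

These matrices have finite order for $k\ge3$. □

## 4 Mann-type splitting method

We first treat all non-flat manifolds with curvature bounded below.

**Theorem 1** *Let $M$ be a non-flat Hadamard manifold of dimension $m$ with sectional curvature bounded below. Let $\alpha>0$, $\gamma\in(0,1)$ and $0<\tau_1<\tau_2$. There are a periodic sequence $\{\lambda_n\}$ with values in $\{\tau_1,\tau_2\}$ and a function $\varphi$ with the following property. For every $\Phi\in\mathcal D_m$, there is a field $B$ such that $(\varphi,B)$ is admissible and the method* (2) *simulates $\Phi$.*

*Proof* Choose $x$ and $u$ with $\mathcal R(0)\ne0$, and use the coordinates and frame of Lemma 1. By (4), a small multiple $\varphi$ of $\varphi_o$, with $o=\exp_xu$, satisfies $0<\operatorname{Hess}\varphi<\alpha^{-1}I$ and $\operatorname{grad}\varphi(x)=-au$ for some $a>0$. Put $Q_i=a^{-1}Q(a\tau_i)$.

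By (5), $Q_i/\tau_i$ is the mean of $(C^TC)^{-1}$ over $[0,a\tau_i]$. This family is nonincreasing, and it is not constant near $0$, since $\mathcal R(0)\ne0$. Hence

$$Q_iu=\tau_iu,\qquad Q_2/\tau_2\le Q_1/\tau_1,\qquad Q_2/\tau_2\ne Q_1/\tau_1. \tag{8}$$

In particular, $Q_1$ and $Q_2$ are not proportional.

*Step 1: the derivative of one step.* Let $q=T_{\tau_i}(p)$ and $v=A(p)$. The value $B(q)$ is determined by $(p,q,v)$. Differentiating $\exp_q\tau_iB(q)=\exp_p(-\tau_iA(p))$ shows that

$$DG_{\tau_i}(p)=\mathcal G_i\big(p,q,v,\nabla A(p),\nabla B(q)\big),$$

where $\mathcal G_i$ does not depend on $A$ and $B$. Since $C$ is invertible, $\mathcal G_i$ is smooth near $(0,0,-au,0,0)$.

By (6), $\mathcal G_i(0,0,-au,0,L)=\mathcal K_i(L)$. If $q=p$, then $B(q)=-v$. If in addition both covariant derivatives vanish, the differentiated equation gives $\dot q=\dot p$. Thus $\mathcal G_i(p,p,v,0,0)=I$.

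Consequently, the linear part of $\mathcal G_i$ in $(p,q,v)$ depends only on $q-p$. We write it as $\theta Z_i(q-p)$, where $Z_i$ is linear and matrix valued. If $p$, $q$ and $v+au$ are $O(\delta)$ and $L=O(\delta^{1/2})$, then

$$\mathcal G_i(p,q,v,\delta^2I,L)=\mathcal K_i(L)+\theta Z_i(q-p)+O(\delta^{3/2}). \tag{9}$$

To compute $Z_i(u)$, take $p=0$, $q=su$, $v=-au$ and vanishing covariant derivatives. Then $DT_{\tau_i}=C_s(a\tau_i)^{-1}C(a\tau_i)$, where $C_s$ solves the Jacobi equation with $C_s(s)=I$ and $C_s'(s)=0$. Comparing initial data at $0$ gives $C_s=C-sS\mathcal R(0)+O(s^2)$. Also $DG_{\tau_i}=I+\theta(DT_{\tau_i}-I)+O(s^2)$. Therefore

$$Z_i(u)=Q(a\tau_i)\mathcal R(0).$$

By (5), $Q(a\tau_2)-Q(a\tau_1)$ is positive definite. So the linear functional $\omega(z)=\operatorname{tr}(Z_1(z)-Z_2(z))$ satisfies $\omega(u)<0$.

*Step 2: a closed orbit of a switched system.* By (8), $\widetilde Q=Q_1^{-1/2}Q_2Q_1^{-1/2}$ has the eigenvector $u$ with eigenvalue $\nu_1=\tau_2/\tau_1$. It also has a unit eigenvector $u'\perp u$ with eigenvalue $\nu_2<\nu_1$. Define $\Omega u=u'$, $\Omega u'=-u$, and $\Omega=0$ on the orthogonal complement. Put

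$$L=Q_1^{-1/2}(\mu I-\Omega)Q_1^{-1/2}.$$

In the variable $\zeta=Q_1^{-1/2}z$, the systems $\dot z=-\theta Q_iLz$, $i=1,2$, become

$$\dot\zeta=\theta(\Omega-\mu I)\zeta,\qquad \dot\zeta=\theta\widetilde Q(\Omega-\mu I)\zeta .$$

Both preserve the plane spanned by $u$ and $u'$. For $0\le\mu<\mu_0:=2\sqrt{\nu_1\nu_2}/(\nu_1-\nu_2)$, both have non-real eigenvalues there and strictly increase the polar angle.

Start at $\zeta=u$, and follow the first system for a quarter turn, to $e^{-\mu\pi/2}u'$. Then follow the second system until it reaches a point $r(\mu)u$ with $r(\mu)>0$. Along the second system,

$$\frac{d}{dt}\Big(\frac{\zeta_1^2}{\nu_1}+\frac{\zeta_2^2}{\nu_2}\Big)=-2\theta\mu|\zeta|^2 .$$

Thus $r(0)=\sqrt{\nu_1/\nu_2}>1$. As $\mu\uparrow\mu_0$, the time needed for a half turn tends to infinity, so $r(\mu)\to0$. Fix $\mu>0$ with $r(\mu)=1$. We obtain $\operatorname{sym}L>0$ and a simple closed curve $z(t)$ that follows system $i$ for a time $t_i$.

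The displacement during the first phase is

$$D=Q_1^{1/2}\big(e^{-\mu\pi/2}u'-u\big).$$

The two choices of sign for $u'$ give displacements whose sum is $-2\sqrt{\tau_1}\,u$. For one of them, $\omega(D)\ne0$. Replacing $z(t)$ by $-z(t)$ if necessary, we arrange that $\omega(D)>0$.

Put $Z=Z_1(D)-Z_2(D)$, so that $\operatorname{tr}Z>0$. Fix the word $(i_1,\dots,i_k)$ and the constant $c_0$ given by Lemma 4.

*Step 3: a cycle of the method.* Let $\psi\ge0$ be a bump function, positive at $z(t_1/2)$ and supported in a small ball around it that avoids $0$. For $\xi\in\mathbb R^m$, put $f_\xi(z)=Lz+\psi(z)\xi$. Let $E(\xi)$ be the point reached from $z(0)$ by following $\dot z=-\theta Q_if_\xi(z)$ for time $t_i$, first with $i=1$ and then with $i=2$. Then $E(0)=z(0)$ and

$$DE(0)=-\theta\int_0^{t_1}\psi(z(t))\,Y(t)Q_1\,dt,$$

where $Y(t)$ is the linear propagator from time $t$ to $t_1+t_2$. We take the support of $\psi$ so small that this matrix is invertible.

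Let $\vartheta(z)$ be the polar angle of the projection of $Q_1^{-1/2}z$ onto the plane of $u,u'$. Restrict $\xi$ to a small ball on which $\operatorname{sym}Df_\xi\ge\frac12\operatorname{sym}L$. We may also assume that, near the closed curve, both fields $-\theta Q_if_\xi$ increase $\vartheta$ at a rate between positive constants $c_1$ and $c_2$. Fix an integer $j_0\ge8c_2/(\theta c_1)$.

For small $h>0$, one period of $\{\lambda_n\}$ consists, in this order, of

* $\lfloor t_1/h\rfloor$ steps equal to $\tau_1$;
* $\lfloor t_2/h\rfloor$ steps equal to $\tau_2$;
* for each $r=1,\dots,k$, a block of $2j_0+1$ steps equal to $\tau_{i_r}$.

We call the middle step of each of these last $k$ blocks *marked*. Let $N$ be the period.

By Lemma 2, we can modify $\varphi$ so that $\operatorname{Hess}\varphi(x)=h^2I$. Applying Lemma 2 to the strongly monotone field $p\mapsto-\exp_p^{-1}(\exp_x(-au))$, we obtain a strongly monotone $B_h$ with $B_h(x)=au$ and $\nabla B_h(x)=hL$. Put

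$$B(q)=B_h(q)+h\delta\,\psi(q/\delta)\,\xi .$$

On the support of the added term, $\nabla B=hDf_\xi(q/\delta)+O_h(\delta)$. Here $O_h$ allows constants depending on $h$. Thus $(\varphi,B)$ is admissible when $\delta$ is small relative to $h$, and its solution is $x$.

Write $p_j=\delta z_j$ and $q_j=\delta y_j$, and suppose that $z_j$ lies in a fixed bounded set. Since the resolvent is nonexpansive, $q_j=O_h(\delta)$. If $\lambda_j=\tau_i$, then (6) gives

$$y_j-z_j=-Q_i\big(h^2z_j+hf_\xi(y_j)\big)+O_h(\delta).$$

Hence, for $\delta$ small relative to $h$,

$$y_j=z_j-hQ_if_\xi(z_j)+O(h^2),\qquad z_{j+1}=z_j-\theta hQ_if_\xi(z_j)+O(h^2), \tag{10}$$

with constants independent of $h$, $\delta$ and $\xi$.

Start at $z_0=z(0)$. The final blocks contain a number of steps independent of $h$. So the error estimate for Euler's method gives $z_N=E(\xi)+O(h)$, uniformly in $\xi$. The point $z_N$ depends continuously on $\xi$, and $DE(0)$ is invertible. By Brouwer's theorem, $z_N=z_0$ for some $\xi=O(h)$. Fix this $\xi$.

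By (10), each step increases $\vartheta$ by at least $c_1h/2$, so we have a cycle. The total increase is $2\pi$, since the cycle follows the closed curve within $O(h)$. Moreover, $|\vartheta(y_j)-\vartheta(z_j)|\le2c_2h/\theta$. Thus $y_j=y_{j'}$ is possible only if the cyclic distance between $j$ and $j'$ is at most $j_0$.

If $j$ is marked and $0<|j'-j|\le j_0$, then both indices lie in the same block. In that case, (10) gives

$$y_{j'}-y_j=-(j'-j)\theta hQ_if_\xi(z_j)+O(h^2)\ne0 .$$

Therefore each marked $q_j$ differs from all the other points $q_{j'}$ of the cycle.

*Step 4: making the cycle neutral.* Apply Lemma 2 at the finitely many points of the cycle. Make $\operatorname{Hess}\varphi(p_j)=\delta^2I$ for every $j$. At the $r$th marked step, make $\nabla B(q_j)$ equal to the matrix $L_r$ of Lemma 4. At all other steps, make $\nabla B(q_j)=\delta^2I$. These prescriptions are consistent by Step 3. The pair remains admissible. The values $A(p_j)$ and $B(q_j)$ are unchanged, so the cycle persists.

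We have $\theta(q_j-p_j)=p_{j+1}-p_j+O(\delta^2)$. The displacements $p_{j+1}-p_j$ sum to zero, and those with step $\tau_1$ sum to $\delta(D+O(h))$. Hence the terms $\theta Z_i(q_j-p_j)$ in (9) sum to $\delta Z+O(h\delta)+O_h(\delta^2)$. Multiplying the $N$ expressions (9) and using (7), we find that the monodromy is

$$I-\delta Z+\delta Z+O(h\delta)+O_h(\delta^{3/2})=I+O(h\delta)+O_h(\delta^{3/2}).$$

Every partial product is $I+O_h(\delta^{1/2})$. So the monodromy becomes exactly $I$ after a change of size $O(h\delta)+O_h(\delta^{3/2})$ in one marked factor.

At the base point, the derivative of $\mathcal G_i$ in its last argument is the isomorphism $L'\mapsto-\theta Q_iL'$. By the inverse function theorem, the required change is produced by a change of the same order in the corresponding $L_r$. Choose first $h$ and then $\delta$ so small that the latter change has norm less than $c_0\delta/2$. The new $L_r$ still has positive definite symmetric part, so Lemma 2 applies to it.

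We now have a cycle with monodromy $I$. Shift the period so that a marked step comes first. At that step, $DT_{\lambda_0}(p_0)$ is close to $I$, and Proposition 2 completes the proof. □

**Corollary 1** *Let $M$ be a Hadamard manifold with curvature bounded below. The convergence assertion of* [5, Theorem 2], *with $\Gamma=M$, holds on $M$ if and only if $M$ is flat.*

*Proof* If $M$ is not flat, apply Theorem 1 with $\tau_2\le2\alpha$. If $M$ is flat, it is Euclidean. The forward step is then nonexpansive [2], and the proof in [5] applies. □

*Remark 2* By the disc theorem [19, Chap. 8], every orientation-preserving embedding of a smaller closed ball into $\mathbb B$ extends to an element of $\mathcal D_m$. Taking a contraction, we obtain an attracting cycle of (2) away from the solution. Taking a Smale horseshoe [20], we obtain infinitely many cycles and a compact invariant set on which the period map has positive topological entropy.

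On some manifolds, the steps need not vary at all.

**Theorem 2** *Let $\Sigma$ be a non-flat Hadamard surface whose curvature is bounded below and vanishes on a nonempty open set. Let $M=\Sigma^l$ with $l\ge1$. For all $\alpha,\lambda>0$, $\gamma\in(0,1)$ and $\Phi\in\mathcal D_{2l}$, there is an admissible pair for which the method* (2) *with $\lambda_n\equiv\lambda$ simulates $\Phi$.*

*Proof* Let the curvature $\mathsf K$ of $\Sigma$ be at least $-\kappa^2$. We first construct a neutral cycle on $\Sigma$.

*Step 1: coordinates.* There is a flat open geodesic disc $U$ whose boundary contains a point $o$ of the support of $\mathsf K$. Choose a chord ending at $o$ that is not a diameter, and a point of this chord at a small distance $\varepsilon$ from $o$. Take Fermi coordinates along the geodesic through this point perpendicular to the chord. The metric is

$$w(z)^2dz_1^2+dz_2^2,\qquad \partial_2^2w=-\mathsf Kw,\quad w(z_1,0)=1,\quad\partial_2w(z_1,0)=0,$$

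and $o=(0,\varepsilon)$.

The chord meets $\partial U$ obliquely. So a nearby vertical line $z_1=s'$ stays in $U$ from height $0$ to some height $\ell\in(\varepsilon,2\varepsilon)$, and $w(s',\ell)=1$. There are points of negative curvature arbitrarily close to $o$, so $w(s'',\ell)>1$ for some arbitrarily small $s''$. By the mean value theorem and a translation of $z_1$, we may assume that $\partial_1w(0,\ell)\ne0$, with the origin still in $U$.

Near the origin, put

$$c(z)=\frac1\ell\int_{z_2}^{z_2+\ell}w(z_1,s)^{-2}ds .$$

With $H(z_1)=\int_0^\ell w(z_1,s)^{-2}ds$, we have

$$\partial_1\partial_2\ln c(0)=\frac{H(0)\,\partial_1(w^{-2})(0,\ell)-\big(w(0,\ell)^{-2}-1\big)H'(0)}{H(0)^2}.$$

Move the origin down by a small distance $t$ inside $U$, and replace $\ell$ by $\ell+t$. This adds $t$ to $H(0)$ and leaves the other quantities unchanged. We can therefore arrange that $\partial_1\partial_2\ln c(0)\ne0$ and $\ell<3\varepsilon$. By Jacobi comparison, $\frac12\le c\le1$ near the origin when $\varepsilon$ is small. Call the new origin $x$. The coordinates are Euclidean near $x$.

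*Step 2: the forward field.* We construct smooth convex functions $\varphi^\pm$ on $\Sigma$ with gradients $\pm e_2$ near $x$, whose Hessians are bounded by a constant depending only on $\kappa$.

Start with $\sqrt2\,\varphi_{o'}$, where $o'=\exp_x(\mp e_2)$. Near $x$, write it as a constant plus $\pm z_2+g(z)$, where $g(0)=0$ and $Dg(0)=0$. By (4), $g$ is strongly convex and $|Dg|^2\le C_\kappa g$ there. Let $\eta$ be smooth, convex and nondecreasing, constant on $(-\infty,1]$ and equal to the identity on $[3,\infty)$. Replace $g$ by $t\eta(g/t)$ for a small $t>0$. The new Hessian is

$$\eta'(g/t)D^2g+t^{-1}\eta''(g/t)\,Dg\otimes Dg,$$

which is nonnegative and bounded in terms of $\kappa$ alone.

Put $a=\ell/\lambda$ and $\varphi=a\varphi^-$. If $\varepsilon$ is small, then $0\le\operatorname{Hess}\varphi\le\alpha^{-1}I$. Near $x$, we have $W_\lambda(z)=z+\ell e_2$.

*Step 3: the backward field.* Choose $\rho$ so small that $w=1$ and $\operatorname{grad}\varphi^\pm=\pm e_2$ on $\{|z|\le4\rho\}$. Take $f$ and $X$ from Lemma 5, and let $X^h$ be the time-$h$ map of $X$. For small $h$ and $|q|\le2\rho$, define

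$$T^h=\mathrm{id}+\theta^{-1}(X^h-\mathrm{id}),\qquad B_h(q)=\lambda^{-1}\exp_q^{-1}W_\lambda\big((T^h)^{-1}(q)\big).$$

The field $B_h(q)$ is smooth in $(h,q)$. At the base point $z$ and in the direction $e_2$, the matrix $C(s)$ is $\operatorname{diag}(w(z_1,z_2+s),1)$. So $Q(\ell)=\ell\operatorname{diag}(c(z),1)$, and (6) gives

$$B_h=ae_2+\frac{h}{\theta\lambda}f+h^2r_h,$$

with $r_h$ bounded in $C^1$.

There is a smooth strongly monotone field $\hat f$ on $\Sigma$ that equals $f$ on $\{|z|\le2\rho\}$. To obtain it, cut $f$ off between the radii $3\rho$ and $4\rho$. Then add a large multiple of the gradient of a convex radial function that vanishes up to radius $2\rho$ and is strongly convex from radius $3\rho$ on.

Let $\eta_0$ be a cutoff equal to $1$ on $\{|z|\le3\rho/2\}$ and supported in $\{|z|<2\rho\}$. Put

$$B=a\operatorname{grad}\varphi^++\frac h{\theta\lambda}\hat f+h^2\eta_0r_h .$$

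For small $h$, the pair $(\varphi,B)$ is admissible, and $T_\lambda=T^h$ and $G_\lambda=X^h$ on $\{|z|\le\rho\}$.

Take $h$ to be the least period of the orbit in Lemma 5 divided by a large integer $N$. We obtain a neutral cycle of $N$ distinct points. The points $q_j$ are distinct too, because $T^h$ is an embedding.

On $\Sigma^l$, use these fields in every factor. The method acts factorwise, so the diagonal cycle is neutral. Proposition 2 applies. □

## 5 Applications

We now examine the two special cases of (1) considered in [5].

### 5.1 Convex minimization problems

In Theorems 1 and 2, the field $A$ is a gradient. If $B$ also comes from a convex function, cycles are impossible. This is the familiar sufficient decrease argument (compare [10, Lemma 4.7]), which we record to show where the examples must stop.

**Proposition 3** *Let $\varphi:M\to\mathbb R$ be geodesic convex with $\alpha^{-1}$-Lipschitz gradient, and let $g$ be proper, lower semicontinuous and geodesic convex. Apply* (2) *with $A=\operatorname{grad}\varphi$, $B=\partial g$, $p_0\in\operatorname{dom}g$ and parameters satisfying* (3). *Then $F=\varphi+g$ satisfies*

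$$F(p_{n+1})\le F(p_n)-\frac{\gamma_n(1-\gamma_n)}{2\alpha}\,d^2(p_n,q_n).$$

*If $F$ has a unique minimizer, then $\{p_n\}$ converges to it.*

*Proof* Drop the index, and put $w=W_\lambda(p)$. We have $\lambda^{-1}\exp_q^{-1}w\in\partial g(q)$. Triangle comparison gives

$$d^2(p,q)\le\langle\exp_p^{-1}w,\exp_p^{-1}q\rangle+\langle\exp_q^{-1}w,\exp_q^{-1}p\rangle .$$

Hence $g(q)-g(p)+\langle A(p),\exp_p^{-1}q\rangle\le-\lambda^{-1}d^2(p,q)$. Convexity of $g$ and the Lipschitz bound on $A$ now yield

$$F(p_{n+1})-F(p)\le-\theta\Big(\frac1\lambda-\frac\theta{2\alpha}\Big)d^2(p,q),\qquad\theta=1-\gamma_n .$$

Since $\lambda\le2\alpha$, the stated inequality follows.

If the minimizer is unique, the sublevel sets of $F$ are bounded. Thus $\{p_n\}$ is bounded and $d(p_n,q_n)\to0$. Passing to the limit in the subgradient inequality shows that $-A(\bar p)\in\partial g(\bar p)$ at every cluster point $\bar p$. So $\bar p$ is the minimizer. □

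### 5.2 Variational inequalities

Let $\Gamma$ be closed and geodesic convex, with metric projection $P_\Gamma$, and let $V(p)\in T_pM$ for $p\in\Gamma$. One seeks $p^*\in\Gamma$ with $\langle V(p^*),\exp^{-1}_{p^*}q\rangle\ge0$ for all $q\in\Gamma$. With constant parameters, the method of [5, Theorem 4] is

$$p_{n+1}=\exp_{p_n}\Big(\theta\exp_{p_n}^{-1}P_\Gamma\big(\exp_{p_n}(-\lambda V(p_n))\big)\Big). \tag{11}$$

Here the backward field is a subdifferential, and only the forward field is general. As in [5], $V$ is given on $\Gamma$ only and need not be tangent to $\Gamma$. We use Definition 2 with $\Gamma$ in place of $M$.

**Theorem 3** *Let $M=\mathbb S^{2l}_{++}$, $l\ge1$, with the metric $\langle U,U'\rangle_X=\operatorname{Tr}(X^{-1}UX^{-1}U')$. Let $\Gamma$ be the set of diagonal matrices in $M$. There is an absolute constant $C_*$ such that, for all $\alpha,\lambda>0$, $\gamma\in(0,1)$ and $\Phi\in\mathcal D_{2l}$, some smooth field $V$ on $\Gamma$ has the following properties:*

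(i) *$V$ is $\beta$-strongly monotone and $K$-Lipschitz, with $K\le C_*\beta$ and $\beta/K^2\ge\alpha$; in particular, $V$ is $\alpha$-inverse-strongly-monotone;*

(ii) *the variational inequality has exactly one solution;*

(iii) *the method* (11) *simulates $\Phi$.*

*Proof* First let $l=1$. Multiplying the metric by a constant changes neither (11) nor the constants in Definition 1. We may thus identify $M$ with $\mathbb H^2\times\mathbb R$, where $\mathbb H^2$ has curvature $-1$, and $\Gamma$ with the product of a geodesic and $\mathbb R$.

Use Euclidean coordinates on $\Gamma$, the first one along the geodesic. Write vectors as $(v_1,v_2,\nu)$, the last component being along the parallel unit normal. Hyperbolic trigonometry gives

$$P_\Gamma\exp_z(v_1,v_2,\nu)=z+(\Psi(v_1,\nu),v_2),\qquad \tanh\Psi(v_1,\nu)=v_1\frac{\tanh\sqrt{v_1^2+\nu^2}}{\sqrt{v_1^2+\nu^2}} .$$

In particular, $\Psi(v_1,\nu)=v_1\nu^{-1}\tanh\nu+O(v_1^3)$.

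Fix a smooth $\nu:\mathbb R^2\to[\frac12,\frac32]$ that equals $1+z_1z_2$ near $0$ and $1$ outside a compact set. Then $c=\nu^{-1}\tanh\nu$ satisfies the hypotheses of Lemma 5. Fix $\rho$, $\mu$, $f$ and $X$ from that lemma. For small $\varepsilon,h>0$, define a small vector $v(z)$ on $\{|z|\le2\rho\}$ by

$$\big(\Psi(v_1(z),\nu(z)),\,v_2(z)\big)=\varepsilon\,\frac{X^h(z)-z}h .$$

By the implicit function theorem, $v=-\varepsilon(f+r)$ with $\|r\|_{C^1}=O(h+\varepsilon^2)$. Cut $r$ off between the radii $\rho$ and $2\rho$, and use this formula to redefine $v$ on all of $\mathbb R^2$. Fix $\varepsilon$ so that $\operatorname{sym}D(f+r)\ge\frac\mu2I$ for all small $h$. None of these choices involves $\alpha$, $\lambda$, $\gamma$ or $\Phi$.

Put $\Lambda=\theta\varepsilon/h$ and

$$V(\Lambda z)=-\lambda^{-1}\big(v_1(z),v_2(z),\nu(z)\big).$$

For $|z|\le\rho$, one step of (11) sends $\Lambda z$ to $\Lambda X^h(z)$. The field $V$ is strongly monotone and Lipschitz, with

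$$\beta=\frac{\varepsilon\mu}{2\lambda\Lambda},\qquad K=\frac{C_1}{\lambda\Lambda},$$

where $C_1$ is absolute. So $K/\beta$ is an absolute constant, and $\beta/K^2\to\infty$ as $h\to0$. Take $h$ to be the least period of the orbit in Lemma 5 divided by a large integer. Then $\beta/K^2>2\alpha$, and (11) has a neutral cycle of distinct points.

For general $l$, the block diagonal matrices with $2\times2$ blocks form a totally geodesic copy of $(\mathbb S^2_{++})^l$ containing $\Gamma$. Use the field above in each block. The constants $\beta$ and $K$ are unchanged, the iteration map $G$ acts blockwise, and the diagonal cycle is neutral.

Apply Lemma 3 to the period map at a point $p_0$ of this cycle. With the normal components of $V(p)$ fixed, $G(p)$ is a local diffeomorphism as a function of the tangential components. We can therefore replace $G$ by $G\circ\sigma$ through an arbitrarily $C^1$-small change of $V$, supported near $p_0$. As in Proposition 2, this gives (iii). It changes $\beta$ and $K$ arbitrarily little, so (i) holds.

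Finally, the solutions are the zeros of the tangential part of $V$. This part is strongly monotone on $\Gamma\cong\mathbb R^{2l}$, which gives (ii). □

## 6 Numerical example

*Example 1* Let $M=\mathbb H^2$ and $\alpha=1$. The function $\varphi=\frac34\ln\cosh d(\cdot,o)$ has Hessian eigenvalues in $(0,\frac34]$, and its gradient has norm $a=\frac12$ on a circle. It can thus serve as the initial potential in Theorem 1. In the basis $(u,u')$, we have $Q(\ell)=\operatorname{diag}(\ell,\tanh\ell)$.

For $\tau_2=2\tau_1$, the growth factor of the undamped switched system and the volume coefficient are

$$r(0)=\sqrt{1+\tanh^2(\tau_1/2)},\qquad -\omega(u)=\tanh\tau_1-\tanh(\tau_1/2).$$

Table 1 lists some values. In Euclidean space these quantities equal $1$ and $0$, and the construction is impossible.

**Table 1** The two quantities that drive Theorem 1 on $\mathbb H^2$

| $\tau_1$ | $\tau_2$ | $r(0)$ | $-\omega(u)$ |
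|---|---|---|---|
| 1 | 2 | 1.1016 | 0.2995 |
| 0.5 | 1 | 1.0296 | 0.2172 |
| 0.1 | 0.2 | 1.0012 | 0.0497 |

## 7 Concluding remarks

Among Hadamard manifolds with curvature bounded below, the Mann-type splitting method under (3) obeys a dichotomy. In the flat case, it converges whenever a solution exists. In every other case, it can simulate each element of $\mathcal D_m$, even for smooth strongly monotone problems. Descent is restored when both fields come from convex functions, and Theorems 2 and 3 show that it is not enough for just one of them to do so.

The constructions use long periods and very small simulating balls, and we have not estimated either. The constant-step results need a flat disc or a field defined only on the constraint set. We make no claim about constant steps with globally defined fields on symmetric spaces.
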